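\documentclass[12pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\med}{median}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sk}{skew}

\begin{document}

\title{A simple proof that doubling the rank of a p-value gives conservative estimates of local false discovery rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local false discovery rate of a hypothesis may be estimated by evaluating an estimate of the tail-area false discovery rate at the p-value whose rank is twice as large. Bickel (2011) proposed three such estimators and stated that they are asymptotically conservative under monotonicity and nonnegative skewness. This paper gives a short proof that uses no limit theorems beyond the Glivenko--Cantelli theorem and the weak law of large numbers. It needs no asymptotic theory of confidence distributions, avoids two gaps in the original argument, and strengthens the conclusion to one that holds almost surely. If the theorem is read as applying not just to the three estimators but to every conservative estimator of the tail-area rate, it is false. A counterexample is supplied, together with the necessary and sufficient condition under which that wider statement is true.
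\end{abstract}

\section{Introduction}\label{sec:intro}

The false discovery rate of \citet{BH} describes a set of rejected null hypotheses, whereas the local false discovery rate of \citet{ETST} describes one hypothesis at a time. Estimating the local rate usually involves a parametric model or a density estimate. \citet{B11} dispensed with both by doubling ranks, a device taken up for small numbers of tests by \citet{PB}. In a related direction, \citet{SXF} obtained finite-sample control of the local rate at the last rejection of a different procedure. The large-sample justification of rank doubling is Theorem 3 of \citet{B11}, for which the present writer knows of no argument other than the original one. (All statements about that work refer to the 2011 preprint.) This paper replaces that argument with an elementary one.

The model is as follows. Of $N$ null hypotheses, the $i$th is true if $A_i=0$, an event of probability $\pi_0$. Its test statistic is transformed monotonically to a p-value $P_i$ that is uniform on $[0,1]$ given $A_i=0$. With $F$ as the marginal distribution function of $P_i$, the \emph{local false discovery rate} (LFDR) is $\varphi(p)=\Pr(A_i=0\mid P_i=p)$, and the \emph{nonlocal false discovery rate} (NFDR) is
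\begin{equation}\label{eq:NFDR}
\Phi(\alpha)=\Pr(A_i=0\mid P_i\le\alpha)=E\left(\varphi(P_i)\mid P_i\le\alpha\right)=\frac{\pi_0\alpha}{F(\alpha)},
\end{equation}
by iterated expectation and Bayes's theorem \citep{ET}. A statistic is \emph{conservative} for a quantity if the probability that it is at least that quantity tends to 1 as $N\to\infty$. It is then called a conservative \emph{estimator} if the quantity is fixed and a conservative \emph{predictor} if the quantity is random.

The proof rests on one line. If $F(\alpha)=2F(p)$, then $p$ is the median of the p-values below $\alpha$, and nonnegative skewness yields
\[
\varphi(p)\le\frac{\pi_0\alpha}{F(\alpha)}<\frac{\alpha}{F(\alpha)}.
\]
The first inequality, a comparison of a median with a mean, is the idea of \citet{B11}. The simplification comes from the second. The estimators aim at the right-hand side, and the strict inequality leaves room for all of the sampling error.

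Section \ref{sec:NFDR} recalls the NFDR estimators, and Section \ref{sec:LFDR} states the theorem. Section \ref{sec:arbitrary}, on which the proof does not depend, settles the case of arbitrary NFDR estimators. A discussion follows in Section \ref{sec:discussion}, and the proofs are in Appendix A.

\section{Estimators of nonlocal false discovery rates}\label{sec:NFDR}

Let $N_+(\alpha)$ be the number of p-values not exceeding $\alpha$, and let $B_{N,w}$ be binomial with parameters $N$ and $w$. For $C\in[0,1]$, set
\[
S_C(w;x)=\Pr(B_{N,w}>x)+C\Pr(B_{N,w}=x).
\]
As a function of $w\in[0,1]$, this is a distribution function, with median $S_C^{-1}(1/2;x)$. (If $x=N$, the missing mass is placed at 1.) On observing $N_+(\alpha)=x$, \citet{B11} estimates $\Phi(\alpha)$ by the maximum-likelihood estimate, the confidence-posterior median, or the confidence-posterior mean:
\begin{equation}\label{eq:three}
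\begin{gathered}
\widehat\Phi(\alpha;x)=\frac{\alpha}{x/N}\wedge1,\qquad
\widetilde\Phi_C(\alpha;x)=\frac{\alpha}{S_C^{-1}(1/2;x)}\wedge1,\\
\bar\Phi_C(\alpha;x)=\int\frac{\alpha}{w}\,dS_C(w;x).
\end{gathered}
\end{equation}
Here $\wedge$ is the minimum and $\alpha/0=\infty$. These are the three functions for which the symbol $\Phi^*$ is introduced in Section 3.1 of that paper. Only the following deterministic property of them will be needed.

\begin{lem}\label{lem:bound}
Let $\Phi^*$ be $\widehat\Phi$, $\widetilde\Phi_C$, or $\bar\Phi_C$. Suppose that $\alpha_N\to\alpha$ and $x_N/N\to v\in(0,1)$. If $c\le1$ and $c<\alpha/v$, then $\Phi^*(\alpha_N;x_N)\ge c$ for all sufficiently large $N$.
\end{lem}

\section{Estimators of local false discovery rates}\label{sec:LFDR}

\subsection{Further notation}

The p-values are taken to be the first $N$ terms of one infinite sequence, which loses no generality when they are independent and identically distributed (IID). Their order statistics are $P_{(1)}<\dots<P_{(N)}$, and $R_i$ is the rank of $P_i$, the dependence on $N$ being suppressed. The estimate of $\varphi(P_i)$ is
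\[
\varphi(R_i;\Phi^*)=\begin{cases}
\Phi^*\left(P_{(2R_i)};2R_i\right)&\text{if }R_i\le N/2;\\
1&\text{if }R_i>N/2.
\end{cases}
\]
The Pearson skewness of $Y$ given an event $\mathcal E$ is
\[
\sk(Y\mid\mathcal E)=3\,\frac{E(Y\mid\mathcal E)-\med(Y\mid\mathcal E)}{\sqrt{\var(Y\mid\mathcal E)}}.
\]
When there is more than one median, any of them may be used.

\subsection{Conservatism of the LFDR estimators}

The following result contains Theorem 3 of \citet{B11}, with $\Phi^*$ as introduced there, and also Corollary 4 of that paper.

\begin{thm}\label{thm:main}
Suppose that the p-values are continuous and IID, that $\varphi:[0,1]\to[0,1]$ is nondecreasing, and that $\sk(\varphi(P_i)\mid P_i\le\alpha)\ge0$ for all $\alpha\in(0,1]$. Let $\Phi^*$ be $\widehat\Phi$, $\widetilde\Phi_C$, or $\bar\Phi_C$, where $C\in[0,1]$. Then, for each $i$, with probability 1,
\[
\varphi(R_i;\Phi^*)\ge\varphi(P_i)\quad\text{for all sufficiently large }N.
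\]
In particular, $\varphi(R_i;\Phi^*)$ is a conservative predictor of $\varphi(P_i)$.
\end{thm}

The original statement additionally assumes that $\Phi^*(\alpha;N_+(\alpha))$ is a conservative estimator of $\Phi(\alpha)$. That property is neither assumed nor used here. The original statement also remains true if ``nonnegative skewness'' is allowed to include zero variance, as shown at the end of Appendix A.

\section{Extension to arbitrary NFDR estimators}\label{sec:arbitrary}

The wording of the original theorem may suggest that any conservative estimator of the NFDR could serve as $\Phi^*$. The following example shows otherwise.

Let $\pi_0=1/2$, and give the p-values the density $p^{-1/2}-1$ under the alternative hypothesis. Then
\[
F(p)=\varphi(p)=\sqrt p,\qquad\Phi(\alpha)=\sqrt\alpha/2.
\]
Given $P_i\le\alpha$, the variable $U_i=\varphi(P_i)$ is uniform on $[0,\sqrt\alpha]$ and has skewness 0, so the model satisfies the conditions of Theorem \ref{thm:main}. The choice $\Phi^*(\alpha;x)=\sqrt\alpha/2$ is conservative for $\Phi(\alpha)$, being equal to it. At a rank $r\le N/2$, it estimates $U_{(r)}$ by $U_{(2r)}/2$. Given $U_{(2r)}$, the variable $U_{(r)}$ is the middle one of $2r-1$ independent uniform variables on $[0,U_{(2r)}]$, so it exceeds its estimate with probability $1/2$. As $R_i$ is uniform on $\{1,\dots,N\}$ and independent of the order statistics,
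\[
\Pr\left(\varphi(R_i;\Phi^*)<\varphi(P_i)\right)=\frac{\lfloor N/2\rfloor}{2N}\to\frac14.
\]

The only obstruction is the one seen here, in which the mean divides the distribution exactly in half. To state that precisely, define
\[
q(\alpha)=\Pr\left(\varphi(P_i)>\Phi(\alpha)\mid P_i\le\alpha\right),\qquad
\delta=\tfrac14\Pr\left(q(P_i)=\tfrac12\right).
\]

\begin{prop}\label{prop:general}
Let the p-values and $\varphi$ satisfy the conditions of Theorem \ref{thm:main}. Let $\Phi^*$ be any measurable function, possibly depending on $N$, such that $\Phi^*(\alpha;N_+(\alpha))$ is a conservative estimator of $\Phi(\alpha)$ for each $\alpha\in(0,1]$. Then
\[
\limsup_{N\to\infty}\Pr\left(\varphi(R_i;\Phi^*)<\varphi(P_i)\right)\le\delta,
\]
and the probability converges to $\delta$ if $\Phi^*(\alpha;x)=\Phi(\alpha)$. Thus, every such $\Phi^*$ yields a conservative predictor of $\varphi(P_i)$ if and only if $\delta=0$. That condition holds whenever the skewness is strictly positive for $F$-almost all $\alpha$.
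\end{prop}

\section{Discussion}\label{sec:discussion}

The route of \citet{B11} has three stages. First, the estimators \eqref{eq:three} are shown to be conservative at a fixed $\alpha$ by means of two consistency theorems for confidence distributions \citep{SXS}. Second, the population median of the LFDR below $P_{(2R_i)}$ is asserted to equal $\varphi(P_{(R_i)})$ with probability tending to 1. Third, the random threshold $P_{(2R_i)}$ is substituted for the fixed $\alpha$. The third stage is not justified there, and the second is incorrect: in the example of Section \ref{sec:arbitrary}, it equates $U_{(2r)}/2$ with $U_{(r)}$, an event of probability 0.

The proof of Theorem \ref{thm:main} needs none of those stages. After one application of the Glivenko--Cantelli theorem, it compares the limit of a numerical sequence with a strictly smaller number. Using uniform convergence of the empirical distribution function to handle data-dependent thresholds is standard in the theory of false discovery rates \citep{GW,STS}. What it shows here is that the substitution of 1 for $\pi_0$ is what keeps rank doubling conservative when the skewness vanishes.

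Independence enters that proof only through the limit \eqref{eq:GC} below. The conclusion therefore also holds for dependent, untied p-values with the same marginal model whenever their empirical distribution function converges uniformly to $F$ almost surely.

\section*{Appendix A: Proofs}

\subsection*{Proof of Lemma \ref{lem:bound}}

Choose $w\in(v,1)$ with $c<\alpha/w$. By the weak law of large numbers,
\[
S_C(w;x_N)\ge\Pr(B_{N,w}>x_N)\to1.
\]
For large $N$, both $x_N/N$ and $S_C^{-1}(1/2;x_N)$ are therefore at most $w$, so $\widehat\Phi$ and $\widetilde\Phi_C$ are at least $(\alpha_N/w)\wedge1$. Restricting the integral in \eqref{eq:three} to $[0,w]$ shows that $\bar\Phi_C$ is at least $(\alpha_N/w)S_C(w;x_N)$. Both bounds are eventually at least $c$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

Since its skewness is defined, $\varphi(P_i)$ has positive variance, so its mean $\pi_0$ lies in $(0,1)$. The uniform component thus makes the continuous function $F$ strictly increasing on $[0,1]$. By the Glivenko--Cantelli theorem, almost surely
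\begin{equation}\label{eq:GC}
\max_{k\le N}\left|F(P_{(k)})-k/N\right|\to0.
\end{equation}
Fix an outcome for which \eqref{eq:GC} holds and for which $p=P_i$ is a continuity point of $\varphi$ with $F(p)\notin\{0,1/2\}$. Almost every outcome qualifies, since only countably many values of $p$ are excluded.

Taking $k=R_i$ in \eqref{eq:GC} gives $R_i/N\to F(p)$. If $F(p)>1/2$, the estimate is eventually 1. Otherwise, define $\alpha\in(0,1)$ by $F(\alpha)=2F(p)$ and take $k=2R_i$ to obtain
\[
2R_i/N\to F(\alpha),\qquad P_{(2R_i)}\to\alpha.
\]
Let $P'$ have distribution $F$ conditioned on $[0,\alpha]$. If $0<p_1<p<p_2<\alpha$, each of the events $P'\ge p_1$ and $P'\le p_2$ has probability greater than $1/2$, so every median of $\varphi(P')$ lies in $[\varphi(p_1),\varphi(p_2)]$. By continuity, the only median is $\varphi(p)$. Nonnegative skewness and \eqref{eq:NFDR} now give
\[
\varphi(p)\le E\left(\varphi(P')\right)=\frac{\pi_0\alpha}{F(\alpha)}<\frac{\alpha}{F(\alpha)}.
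\]
By Lemma \ref{lem:bound} with $c=\varphi(p)$, eventually $\Phi^*(P_{(2R_i)};2R_i)\ge\varphi(p)$. This is the almost-sure assertion, and bounded convergence gives $\Pr(\varphi(R_i;\Phi^*)\ge\varphi(P_i))\to1$. \qed

\subsection*{Proof of Proposition \ref{prop:general}}

Define the event
\[
D=\left\{R_i\text{ is even and }\Phi^*(P_i;R_i)<\varphi(P_{(R_i/2)})\right\},
\]
and let $D_0$ be the same event with $\Phi(P_i)$ in place of $\Phi^*(P_i;R_i)$. Since $R_i$ is uniform and independent of the order statistics,
\[
\Pr\left(\varphi(R_i;\Phi^*)<\varphi(P_i)\right)
=\frac1N\sum_{1\le r\le N/2}\Pr\left(\Phi^*(P_{(2r)};2r)<\varphi(P_{(r)})\right)=\Pr(D).
\]
For the two limiting statements, it suffices to show that $\Pr(D\setminus D_0)\to0$ and $\Pr(D_0)\to\delta$.

Given $P_i=\alpha\in(0,1)$, the variable $R_i-1$ is binomial with parameters $N-1$ and $F(\alpha)\in(0,1)$. Hence
\[
\Pr(R_i=x\mid P_i=\alpha)=\frac{x}{NF(\alpha)}\Pr(N_+(\alpha)=x)\le\frac{\Pr(N_+(\alpha)=x)}{F(\alpha)}.
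\]
Summing over the $x$ for which $\Phi^*(\alpha;x)<\Phi(\alpha)$ and using conservatism at $\alpha$ gives $\Pr(D\setminus D_0\mid P_i=\alpha)\to0$.

Given also $R_i=2r$, the $2r-1$ p-values below $\alpha$ are IID from $F$ conditioned on $[0,\alpha]$. As $\varphi$ is nondecreasing, $D_0$ occurs exactly when at least $r$ of them have an LFDR above $\Phi(\alpha)$, which has probability $\Pr(B_{2r-1,q(\alpha)}\ge r)$. Nonnegative skewness ensures that $q(\alpha)\le1/2$. The binomial probability equals $1/2$ if $q(\alpha)=1/2$, and it tends to 0 as $r\to\infty$ if $q(\alpha)<1/2$. Given $P_i=\alpha$, the rank $R_i$ tends to infinity in probability and is even with probability $\{1-(1-2F(\alpha))^{N-1}\}/2\to1/2$. Thus, $\Pr(D_0\mid P_i=\alpha)$ tends to $1/4$ if $q(\alpha)=1/2$ and to 0 otherwise. Integrating both conditional limits with respect to $F$, by bounded convergence, proves the two limiting statements.

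Lastly, $q(\alpha)=1/2$ makes the mean $\Phi(\alpha)$ a median of $\varphi(P_i)$ given $P_i\le\alpha$. As seen in the proof of Theorem \ref{thm:main}, that median is unique for all but countably many $\alpha$. Apart from those values, $q(\alpha)=1/2$ forces the skewness to be 0, which proves the last assertion. \qed

\subsection*{The case of zero variance}

Suppose that the skewness condition is taken to mean only that the mean is at least the median. The proof of Theorem \ref{thm:main} used positive variance solely to exclude $\pi_0\in\{0,1\}$. If $\pi_0=0$, then $\varphi(P_i)=0$ almost surely, and the conclusion is immediate.

If $\pi_0=1$, the original theorem's assumption that $\Phi^*$ is conservative fails, so there is nothing to prove. Indeed, $\Phi(1/2)=1$, while $x=N_+(1/2)$ satisfies $N/2+1<x<N$ with probability tending to $1/2$. For such $x$, all three estimates at $\alpha=1/2$ are below 1. This is clear for $\widehat\Phi$, and for $\widetilde\Phi_C$ it follows from $S_C(1/2;x)\le\Pr(B_{N,1/2}\ge x)<1/2$. For $\bar\Phi_C$, note that $S_C\le S_1$ and that $S_1(\cdot\,;x)$ is the beta distribution function with parameters $x$ and $N-x+1$. Consequently,
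\[
\bar\Phi_C(1/2;x)\le\bar\Phi_1(1/2;x)=\frac{N}{2(x-1)}<1.
\]

\end{document}
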